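\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{example}{\bf Example}[section]

\newcommand{\bmat}{\left[\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right]}
\newcommand{\tp}{^{\top}}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\eb}{\mathbf e}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Wc}{\mathcal W}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\range}{range}

\begin{document}

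\title{Minimal Reciprocal Realization of Nonstationary Processes of Green Type: an Inertia Formula on Long Intervals, NP-Hardness on Short Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em reciprocal realization} expresses a process on a finite interval as a memoryless function of a reciprocal state. It is the acausal counterpart of a Markovian state space model, whose least dimension is a rank. We study the least dimension of a reciprocal state for full rank processes, stationary or not, of {\em Green type}. This means that the inverse covariance is a cyclically banded matrix plus a kernel $U_s\tp GU_t$ whose factors have full rank on every window of length $\ell$. The $q\times q$ matrix $G$ and its skew part may be singular, and the state may be singular and time-varying. We construct a realization whose dimension is given by the local rank of the band and the inertia of a Hermitian pencil formed from $G$. Every other realization is at least as large at all but $O(\ell(q+\rho+1))$ times, where $\rho$ is the largest local rank of the band. When that rank is constant, this gives the exact minimum on all longer intervals. The length condition is of the right order in $q$: for $q$-dimensional processes with $G=I$, $\rho=0$ and $\ell=8$ on intervals of length at most $8q$, computing the minimum is NP-hard.
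\end{abstract}

\section{Introduction}

{\em Reciprocal processes} are those for which the values at two instants make the inside and the outside of the enclosed interval conditionally independent \cite{Jamison-70,Jamison-74}. They include the Markov processes. In the full rank Gaussian case they are described by nearest neighbor models with two-point boundary conditions \cite{LFK}, which makes them natural for signals indexed by space. An observed signal, however, is rarely reciprocal, just as it is rarely Markov. Markov processes are useful largely because stochastic realization theory tells us which signals are functions of a Markov state and how small that state can be \cite{LP-85}. The corresponding question for acausal models was raised by Krener \cite{Krener}, and Sand \cite{Sand} studied the geometry of reciprocal realizations on the circle.

The question reappears in the work of Carli, Ferrante, Pavon and Picci \cite{CFPP}, our starting point. They characterize stationary reciprocal processes of order $n$ by a banded inverse covariance, and identify them by maximum entropy. They also write an $m$-dimensional process of this kind as the output of a singular reciprocal state of dimension $2nm$, and note that this is in general not minimal. Later work extended their covariance matching to periodic ARMA models \cite{LP-13,PZ}. To our knowledge, this literature contains no formula for the least dimension of a reciprocal state.

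Here we give such a formula without assuming stationarity or a rational spectrum. The assumption, stated in Section \ref{sec:setting}, is that the inverse covariance is a band plus a uniformly observable Green kernel. This holds, for instance, whenever the ranks of its off-diagonal blocks stabilize. The answer is not a rank. It is the minimum of a cost over the subspaces on which a certain bilinear form is symmetric and nonpositive, and we evaluate this minimum in Section \ref{sec:algebra}. Section \ref{sec:construction} turns an optimal subspace into a realization. In Section \ref{sec:lower} we show that any other realization, singular or not, can be smaller only at a number of times that does not grow with the interval.

On a short interval these exceptional times may be all there are. In Section \ref{sec:hard} we show that the problem then becomes NP-hard, already for a vector of independent scalar processes. Finally, Section \ref{sec:reconciliation} compares the results with the Markovian theory and with the models of \cite{LFK,CFPP}.

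\section{Reciprocal realizations on a finite interval}\label{sec:setting}

Random variables are real, with zero mean and finite variance. Only covariances matter, so they may be taken Gaussian. We write $\langle\xi,\eta\rangle=\mathbb E\,\xi\eta$, $\Eh[\,\cdot\mid\cdot\,]$ for orthogonal projection, and $\vee$ for the sum of subspaces. The points, or {\em sites}, of $[1,N]$ are also regarded as points of the discrete circle $\Zbb_N$. Arcs and distances refer to the circle, intervals to the line.

\begin{definition}
Let $\xb(t)$, $t\in[1,N]$, be random vectors of dimensions $D_t$, and let $X_t$ be the span of the components of $\xb(t)$. The process $\xb$ is {\em reciprocal} if, for all $s\ne t$, its variables on the two arcs with endpoints $s,t$ are conditionally orthogonal given $X_s\vee X_t$. It is a {\em reciprocal realization} of a process $\yb$ if, for some matrices $C_t$, the process $C_t\xb(t)$ has the covariance of $\yb$.
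\end{definition}

We then identify $\yb(t)$ with $C_t\xb(t)$. No rank or stationarity condition is imposed on $\xb$. The process $\yb$ will always be $m$-dimensional and of {\em full rank}, that is, its $mN\times mN$ covariance is positive definite. The inverse of the covariance is denoted by $\Kb=[K(s,t)]$.

\begin{problem}\label{prob}
Given $\Kb$, find the least value $D(\yb)$ of $\max_tD_t$ over all reciprocal realizations of $\yb$, and construct a realization attaining it.
\end{problem}

\begin{definition}\label{def:green}
Let $N>3\ell$. The process $\yb$ is of {\em Green type with window $\ell$} if
\begin{equation}\label{green}
K(s,t)=B(s,t)+U_s\tp G\,U_t,\qquad 1\le t<s\le N,
\end{equation}
where $G\in\Rbb^{q\times q}$, $U_t\in\Rbb^{q\times m}$, and
\begin{enumerate}
\item $[B(s,t)]$ is a symmetric block matrix with $B(s,t)=0$ when $s,t$ are at distance greater than $\ell$;
\item $[\,U_{t+1}\ \cdots\ U_{t+\ell}\,]$ has rank $q$ for $0\le t\le N-\ell$;
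\item $\ker G\cap\ker G\tp=0$.
\end{enumerate}
With indices taken modulo $N$, we set
$$
B_t:=[B(t+i,t-j)]_{i,j=1}^{\ell},\qquad \rho_t:=\rank B_t,\qquad \rho:=\max_t\rho_t .
$$
\end{definition}

The last term in \eqref{green} has the form of the Green's function of a self-adjoint boundary value problem. Condition 3) is a normalization, since the common kernel can be factored out. There is a sufficient condition for \eqref{green} that involves only ranks. Denote by $\Kb[I',I]$ the submatrix with block rows in $I'$ and block columns in $I$.

\begin{proposition}\label{prop:rank}
{\em Let $N>9\ell$. Suppose that $\Kb[I',I]$ has the same rank $q$ for all arcs $I,I'$ that have at least $\ell$ sites each and are at distance greater than $\ell$. Then $\yb$ is of Green type with window $3\ell$.}
\end{proposition}
\begin{IEEEproof}
Let $I$ have $\ell$ or $\ell+1$ sites. All arcs $I'$ allowed by the hypothesis lie in a largest one, and they give the same rank. So $\ker\Kb[I',I]$ does not depend on $I'$. Let $V_I$ be the $q$-dimensional quotient of $\Rbb^{m|I|}$ by this kernel.

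Put $I_k=[k,k+\ell-1]$ for $1\le k\le N-\ell+1$. The inclusions of $I_k$ and $I_{k+1}$ in their union induce isomorphisms of the quotients. We use them to identify all $V_{I_k}$ with $\Rbb^q$. The class of a vector $f$ placed at site $t$ is then $U_tf$, for matrices $U_t$ satisfying 2).

If $2\ell\le k'-k\le N-2\ell$, the block $\Kb[I_{k'},I_k]$ induces a nonsingular bilinear form on $\Rbb^q$. This form does not change when $k$ or $k'$ moves by one within that range, since both forms are induced by the block of the union. Such moves connect all these pairs $(k,k')$, so there is a single form $G$. Any two sites at distance greater than $3\ell$ lie in such a pair of intervals, which gives \eqref{green}.
\end{IEEEproof}

Let $n_+$ and $n_-$ count the positive and negative eigenvalues of a Hermitian matrix. To any $G\in\Rbb^{q\times q}$ we attach
$$
S:=\tfrac12(G+G\tp),\qquad J:=\tfrac12(G-G\tp),\qquad M(\tau):=S+{\rm i}\tau J\quad(\tau\in\Rbb),
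$$
and the integers
$$
r:=\tfrac12\rank J,\qquad \nu:=\max_\tau n_+(M(\tau)),\qquad \sigma:=q-\max_\tau\rank M(\tau).
$$
Since $n_+$ is lower semicontinuous and can change only where the rank drops, finitely many values of $\tau$ suffice to find $\nu$. Finally, let
\begin{equation}\label{kappa}
\kappa(G):=\nu+\max\{\nu+\sigma,\ q-r\}.
\end{equation}
Note that $\kappa(G)\le2q$, and that $\kappa(G)=2\nu$ when $J$ is nonsingular.

\begin{theorem}\label{thm:main}
{\em Let $\yb$ be a full rank process of Green type with window $\ell$, and put
$$
D_t^o:=m+\rho_t+\lceil\kappa(G)/2\rceil .
$$
\begin{enumerate}
\item There is a reciprocal realization of $\yb$ with $D_t=D_t^o$ for all $t$.
\item Every reciprocal realization of $\yb$ has $D_t\ge D_t^o$ at all but at most $162\,\ell\,(q+\rho+1)$ sites.
\end{enumerate}
In particular, if $\rho_t=\rho$ for all $t$ and $N>162\,\ell\,(q+\rho+1)$, then}
$$
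D(\yb)=m+\rho+\lceil\kappa(G)/2\rceil .
$$
\end{theorem}

The proof occupies the next three sections. We have not tried to optimize the constant. We call $D_t-m$ the number of {\em hidden variables} at $t$.

\begin{example}\label{ex}
Assume that $\rho=0$ and that $N$ satisfies the length condition.

For $G=I_q$ the least number of hidden variables is $q$, while for $G=-I_q$ it is $\lceil q/2\rceil$. With the same $U_t$ and $B=0$, the two matrices $\Kb$ have off-diagonal parts that differ only in sign. So the ranks of these parts do not determine $D(\yb)$.

For $G_\omega=\left[\begin{smallmatrix}\omega&1\\-1&\omega\end{smallmatrix}\right]$ one hidden variable is needed if $\omega\le0$, and two if $\omega>0$. If $0<\omega\le\omega'$, the direct sum $G_\omega\oplus G_{-\omega'}$ still needs only two. Thus two independent processes can be realized more cheaply together than separately.
\end{example}

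\section{Nonpositive isotropic subspaces}\label{sec:algebra}

In this section $G$ is any real square matrix, viewed as a bilinear form. Call a subspace $L\subset\Rbb^q$ {\em admissible} if the restriction of $G$ to $L$ is symmetric and negative semidefinite. Equivalently, the form $J$ vanishes on $L$ and $S\le0$ on $L$. Define
$$
\cost(L):=2\codim L+\dim(L\cap\ker J),
$$
and let $\cost(G)$ be the least cost of an admissible subspace.

\begin{theorem}\label{thm:cost}
{\em For every real square matrix $G$, $\cost(G)=\kappa(G)$.}
\end{theorem}

We prepare the proof with four lemmas.

\begin{lemma}\label{lem:easy}
{\em Every admissible $L$ satisfies
$$
\codim L\ge\nu,\qquad \codim L+\dim(L\cap\ker J)\ge\max\{\nu+\sigma,\ q-r\}.
$$}
\end{lemma}
\begin{IEEEproof}
Each $M(\tau)$ is nonpositive on the complexification of $L$, which gives the first inequality. Let $L_1$ be a complement of $L\cap\ker J$ in $L$. The left side of the second inequality is $\codim L_1$.

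The space $L_1$ embeds as an isotropic subspace in the symplectic space $\Rbb^q/\ker J$, so $\dim L_1\le r$. Since $J$ is injective on $L_1$, $M(\tau)$ is injective on its complexification for all but finitely many $\tau$. The set where $n_+(M(\tau))=\nu$ is open, so it contains such a $\tau$ at which, in addition, $\dim\ker M(\tau)=\sigma$. A nonpositive subspace that meets the kernel trivially has dimension at most $n_-$. Hence $\dim L_1\le q-\nu-\sigma$.
\end{IEEEproof}

\begin{lemma}\label{lem:mono}
{\em The cost of a direct sum is at most the sum of the costs. If $G$ is the restriction of a form $\tilde G$ to a subspace $V$, then $\cost(G)\le\cost(\tilde G)$.}
\end{lemma}
\begin{IEEEproof}
The first claim is clear. For the second we may assume that $V$ is a hyperplane. Let $\tilde L$ be admissible for $\tilde G$, and put $L=\tilde L\cap V$. If $\tilde L\subset V$, the codimension drops by one and the intersection with the kernel grows by at most one. Otherwise the codimension is unchanged. In that case a vector of $L\cap\ker J$ is $\tilde J$-orthogonal to both $V$ and $\tilde L$, so it lies in $\ker\tilde J$.
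\end{IEEEproof}

The next lemma is a Riccati inequality in geometric form. Closely related criteria were given by Faibusovich \cite{Faibusovich} and, for complex matrices, by Li and Sze \cite{LiSze}. We prove the real version that we need.

\begin{lemma}\label{lem:symplectic}
{\em If $J$ is nonsingular, then $\cost(G)\le2\nu$.}
\end{lemma}
\begin{IEEEproof}
Consider the planes $G_{\pm\omega}$ of Example \ref{ex}, with {\em frequency} $\omega>0$. They have $n_+(M(\tau))=1\pm1$ for $|\tau|<\omega$, and $n_+(M(\tau))=1$ for $|\tau|>\omega$. For $G$ itself, $n_+(M(\tau))=r$ when $|\tau|$ is large. Adding $\nu-r$ copies of $G_{-\omega}$ with $\omega$ large therefore leaves $\nu$ unchanged and raises $r$ to $\nu$. By Lemma \ref{lem:mono} we may assume $\nu=r$. We must then find a Lagrangian subspace on which $S\le0$.

Replacing $S$ by $S'<S$ cannot increase $n_+$, and the set of Lagrangian subspaces is compact. By approximation we may thus assume that $J^{-1}S$ has simple eigenvalues. They are then nonzero. By Williamson's normal form \cite{Williamson}, $G$ is congruent to a direct sum of planes $G_{\pm\omega}$ with distinct frequencies and of a part on which $J^{-1}S$ has no imaginary eigenvalue.

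In the latter part the stable subspace has half the dimension, and both $S$ and $J$ vanish on it. Its pencil is nonsingular for real $\tau$, so it always contributes half its size to $n_+$. Hence $\nu=r$ says that, above every frequency, there are at least as many negative planes as positive ones. We can therefore match each plane $G_\omega$ with its own plane $G_{-\omega'}$, where $\omega'>\omega$.

In a matched pair take the subspace $\{(u,Ru):u\in\Rbb^2\}$, where $R$ is a reflection. It is Lagrangian, and $S$ equals $(\omega-\omega')|u|^2$ on it. In each unmatched negative plane take any line. The sum of these subspaces and the stable subspace is as required.
\end{IEEEproof}

\begin{lemma}\label{lem:regular}
{\em Let $G=G_1\oplus G_2$, where $J_1$ is nonsingular and $M_2(\tau)$ is nonsingular for all real $\tau$. If $q-r\le\nu$, then $\cost(G)\le2\nu$.}
\end{lemma}
\begin{IEEEproof}
Let the columns of $Z$ be an orthonormal basis of $\ker J$, which lies in the second summand. Extend $G$ by setting
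$$
\tilde S=\bmat S&0\\0&-I\emat,\qquad \tilde J=\bmat J&\varepsilon Z\\-\varepsilon Z\tp&0\emat,\qquad\varepsilon>0 .
$$
Then $\tilde J$ is nonsingular, and a Schur complement gives
$$
n_+(\tilde M(\tau))=n_+\left(M(\tau)+\varepsilon^2\tau^2ZZ\tp\right).
$$
The negative spectral subspace of ${\rm i}\tau J$ has dimension $r$ and is annihilated by $Z\tp$. There is $\tau_0$ such that $M(\tau)$ is negative definite on it for $|\tau|>\tau_0$. For those $\tau$, $n_+(\tilde M(\tau))\le q-r\le\nu$.

For $|\tau|\le\tau_0$ and small $\varepsilon$, the added term leaves $M_1(\tau)$ unchanged and does not alter the inertia of $M_2(\tau)$. So the extension has the same $\nu$, and Lemmas \ref{lem:mono} and \ref{lem:symplectic} apply.
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:cost}.}
Lemma \ref{lem:easy} gives $\cost(G)\ge\kappa(G)$. For the converse we use the canonical form of real symmetric/skew-symmetric pencils \cite{Thompson,LR}. It states that $S+\lambda J$ is congruent over $\Rbb$ to the direct sum of a pencil with nonsingular skew part and of blocks of the following kinds:
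\begin{itemize}
\item[(a)] $\left[\begin{smallmatrix}0&A_0+\lambda A_1\\(A_0-\lambda A_1)\tp&0\end{smallmatrix}\right]$, with $A_0=[\,I_k\ \,0\,]$ and $A_1=[\,0\ \,I_k\,]$ of size $k\times(k+1)$, $k\ge0$;
\item[(b)] the same expression, with $A_0=I_k$ and $A_1$ a nilpotent Jordan block of even size $k$;
\item[(c$\pm$)] $\pm F_{2k+1}+\lambda\left(\left[\begin{smallmatrix}0&F_k\\-F_k&0\end{smallmatrix}\right]\oplus0\right)$, $k\ge0$, where $F_j$ is the $j\times j$ matrix with ones on the antidiagonal and zeros elsewhere.
\end{itemize}
There are $\sigma$ blocks of kind (a). The other blocks have constant nonzero determinant. In every block $n_+(M(\tau))$ is constant.

A block (c$+$) has $n_+=q-r=k+1$. Call the blocks (a), (b) and (c$-$) {\em deficient}. Each has $n_+=k$ and $q-r=k+1$. Each also has an admissible subspace of cost $2k+1$: take the second group of coordinates in (a) and (b), and the last $k+1$ coordinates in (c$-$).

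The part with nonsingular skew form has $\nu\ge q-r$. Hence the number of deficient blocks is at least
$$
h:=\max\{\sigma,\ q-r-\nu\}=\kappa(G)-2\nu .
$$
Remove $h$ deficient blocks, among them all those of kind (a), and let $k_0$ be the sum of their values of $k$. Together they cost at most $2k_0+h$. Their removal lowers $\nu$ by $k_0$ and $q-r$ by $k_0+h$. What remains therefore satisfies Lemma \ref{lem:regular} and costs at most $2(\nu-k_0)$. The total is at most $2\nu+h=\kappa(G)$. \hfill$\Box$

\section{Construction of a realization}\label{sec:construction}

In this section plain letters denote deterministic vectors. A {\em local model} has variables $x_t=(y_t,w_t)$ for $t\in\Zbb_N$. It consists of homogeneous linear constraints, each involving only a pair $(x_t,x_{t+1})$, and of an {\em energy}, which is a sum of quadratic forms in such pairs. The individual forms may be indefinite. The model {\em represents} a quadratic form $\phi$ if, for every $y$, the energy has a unique minimizer among the feasible $w$, and its minimum is $\phi(y)$. Using separate hidden variables, one represents the sum of two represented forms.

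\begin{lemma}\label{lem:gibbs}
{\em If a local model represents $y\tp\Kb y$, there is a reciprocal realization of $\yb$ whose values are feasible sequences $(x_t)$ of that model.}
\end{lemma}
\begin{IEEEproof}
The energy $\mathcal E$ is positive definite on the feasible subspace. For $y\ne0$ this follows from $\Kb>0$, and for $y=0$ from uniqueness of the minimizer. Give the subspace the density proportional to $\exp(-\mathcal E/2)$. Integrating out $w$ leaves a density proportional to $\exp(-y\tp\Kb y/2)$. When $x_s$ and $x_t$ are fixed, the feasible set is a product over the two arcs and the energy is a sum over them. This is reciprocity.
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:main}, part 1).}
Terms of $y\tp\Kb y$ that involve one site or two adjacent sites need no hidden variables. We represent the remaining terms and then compress the state.

{\em The band.} Let $h_t=B_t\,[\,y_{t-1}\tp\ \cdots\ y_{t-\ell}\tp\,]\tp$, with blocks $h_t^{1},\dots,h_t^{\ell}$. This vector lies in the $\rho_t$-dimensional space $\range B_t$ and satisfies
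$$
h_t^{\ell}=0,\qquad h_{t+1}^{i}=h_t^{i+1}+B(t+i+1,t)\,y_t\quad(1\le i<\ell).
$$
These local constraints determine $h$ from $y$, by downward induction on $i$. The energy $2\sum_ty_{t+1}\tp h_t^{1}$ is the contribution of the blocks $B(s,t)$ at distance at least two.

{\em The Green kernel.} By Theorem \ref{thm:cost} there is an admissible $L$ with $2p+z=\kappa(G)$, where $p=\codim L$ and $z=\dim(L\cap\ker J)$. In a basis adapted to $L$, write
$$
G=\bmat-Q&E+T\\E\tp&F\emat,\qquad U_ty_t=\bmat\alpha_t\\\beta_t\emat,\qquad Q=Q\tp\ge0,\quad\beta_t\in\Rbb^p .
$$
Put $a=\sum_t\alpha_t$ and $b=\sum_t\beta_t$. Up to terms involving a single site, $2\sum_{s>t}y_s\tp U_s\tp GU_ty_t$ equals
\begin{equation}\label{target}
2\sum_{s>t}(\alpha_s\tp T+\beta_s\tp F)\beta_t+2a\tp Eb-a\tp Qa .
\end{equation}
In these coordinates $L\cap\ker J=\ker T\tp$. Let the $z$ columns of $P$ be a basis of this kernel. Then $[\,T\ \,P\,]$ is surjective. Fix a right inverse $R$.

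Introduce hidden variables $w_t\in\Rbb^p$ and $\xi_t\in\Rbb^z$, constrained by
$$
w_{t+1}=w_t+\beta_t,\qquad\xi_{t+1}=\xi_t\qquad(1\le t<N).
$$
Then $b=w_N+\beta_N-w_1$. So both $b$ and $\zeta:=Tw_1+P\xi_1-Eb$ are functions of the variables at the adjacent sites $N$ and $1$. Impose the further local constraints $(w_1,\xi_1)\in\range R$ and $\zeta\in\range Q$. With $Q^\dagger$ the pseudoinverse, take the energy
$$
2\sum_s\left[(\alpha_s\tp T+\beta_s\tp F)w_s+\alpha_s\tp P\xi_s\right]-2b\tp Fw_1+\zeta\tp Q^\dagger\zeta .
$$
For fixed $y$, the feasible hidden variables correspond bijectively to $\zeta\in\range Q$. Substituting $w_s=w_1+\sum_{t<s}\beta_t$, the energy becomes
$$
2\sum_{s>t}(\alpha_s\tp T+\beta_s\tp F)\beta_t+2a\tp Eb+2a\tp\zeta+\zeta\tp Q^\dagger\zeta .
$$
Its unique minimizer is $\zeta=-Qa$, and its minimum is \eqref{target}.

{\em Compression.} Lemma \ref{lem:gibbs} now gives a realization with state $(y_t,h_t,w_t,\xi)$, where $\xi$ does not depend on $t$. Choose $\lceil z/2\rceil\times z$ matrices $\Gamma_t$ such that any two of them, stacked, have rank $z$. Disjoint sets of rows of a Vandermonde matrix will do. Replace the state by $(y_t,h_t,w_t,\Gamma_t\xi)$. Each $X_t$ can only shrink, while $X_s\vee X_t$ is unchanged for $s\ne t$. So the new process is reciprocal. Its dimension is $m+\rho_t+p+\lceil z/2\rceil=D_t^o$. \hfill$\Box$

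\section{Minimality}\label{sec:lower}

Let $\xb$ be any reciprocal realization of $\yb$, and put $d_t=D_t-m$. For $f\in\Rbb^{mN}$ define $\eb(f):=f\tp\Kb\yb$. These are the variables of the conjugate process used in \cite{LFK,CFPP}. They satisfy
$$
\langle\eb(f),g\tp\yb\rangle=f\tp g,\qquad\langle\eb(f),\eb(g)\rangle=f\tp\Kb g .
$$

We shall {\em mark} some sites, and project all random variables onto the orthogonal complement of the components of $\yb$ at the marked sites. The image of $X_t$ at a marked site is denoted by $W_t$, so $\dim W_t\le d_t$. The span of the images of all components of $\yb$ is denoted by $Y$. If $f$ vanishes at the marked sites, then $\eb(f)$ is unchanged by the projection and lies in $Y$.

Conditional orthogonality survives when variables from either side are added to the conditioning space. So, for marked $s\ne t$, the projected variables on the two arcs are conditionally orthogonal given $W_s\vee W_t$.

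\begin{lemma}\label{lem:split}
{\em Let $s\ne t$ be marked. Let $f=f_1+f_2$, where $f_i$ is supported on the unmarked sites of the $i$-th arc between them, and suppose that $\eb(f)\perp W_s\vee W_t$. Write $\eb(f)=\xi_1+\xi_2$, where $\xi_i$ is a combination of the projected components of $\yb$ on the $i$-th arc, and put
$$
\theta=\Eh[\,\xi_1\mid W_s\vee W_t\,],\qquad\eta=\theta-\Eh[\,\theta\mid Y\,].
$$
Then $\xi_1-\theta=\eb(f_1)-\eta$, and this variable is orthogonal to all projected variables on the closed second arc. Moreover, for $g_i$ supported on the unmarked sites of the $i$-th arc,}
\begin{equation}\label{pairing}
\langle\theta,\eb(g_1)\rangle=g_1\tp\Kb f_2,\qquad\langle\theta,\eb(g_2)\rangle=-g_2\tp\Kb f_1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The projection of $\xi_2$ onto $W_s\vee W_t$ is $-\theta$. By reciprocity, $\xi_1-\theta$ is orthogonal to the closed second arc and $\xi_2+\theta$ to the closed first arc. Their sum is $\eb(f)$. Hence $\xi_1-\theta$ has the same inner products with $Y$ as $\eb(f_1)$. Its component orthogonal to $Y$ is $-\eta$, which proves the first claim.

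Taking the inner product with $\eb(g_2)$, which is orthogonal to $\xi_1$ and to $\eta$, gives the second formula in \eqref{pairing}. The first follows by exchanging the arcs.
\end{IEEEproof}

The next lemma is the main step. It extracts an admissible subspace from the states at just three sites, and it assumes nothing about the structure of $\Kb$. Mark three distinct sites $a,c,b$, in this cyclic order. Write $w_{ab}=\dim(W_a\vee W_b)$, and similarly $w_{ac}$, $w_{bc}$ and $w_{abc}$. Put
$$
\Omega:=(W_a\vee W_c)\cap(W_c\vee W_b).
$$

\begin{lemma}\label{lem:three}
{\em Let $f(v)$ and $f'(v)$ depend linearly on $v$ in a finite dimensional space $V$, and be supported on the open arcs $(a,c)$ and $(c,b)$, respectively. Put $\delta(v)=\eb(f(v)-f'(v))$ and $\hat G(u,v)=f'(u)\tp\Kb f(v)$. Assume that
\begin{enumerate}
\item $\delta(v)\perp W_a\vee W_b$ for all $v$;
\item $\Kb(f(v)-f'(v))$ vanishes on the open arc $(b,a)$ for all $v$;
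\item $\ker\hat G\cap\ker\hat G\tp=0$.
\end{enumerate}
Then $L:=\{v:\delta(v)\perp W_c\}$ is admissible for $\hat G$, and
\begin{equation}\label{twobounds}
\codim L\le w_{abc}-w_{ab},\qquad\codim L+\dim(L\cap\ker\hat J)\le\dim\Omega .
\end{equation}
Consequently, $\kappa(\hat G)\le w_{ac}+w_{bc}-w_{ab}$.}
\end{lemma}
\begin{IEEEproof}
The first bound in \eqref{twobounds} follows from 1). For $v\in L$, apply Lemma \ref{lem:split} at the sites $a,c$, with $f_1=f(v)$ and $f_2=-f'(v)$. We obtain $\theta(v)$ and $\eta(v)$, linear in $v$, such that for all $u\in V$
\begin{equation}\label{thetaG}
\langle\theta(v),\eb(f(u))\rangle=-\hat G(v,u),\qquad\langle\theta(v),\eb(f'(u))\rangle=-\hat G(u,v).
\end{equation}
If also $u\in L$, then $\eb(f(u))-\eta(u)$ is orthogonal to $W_a\vee W_c$, which contains $\theta(v)$. Therefore
$$
\hat G(v,u)=-\langle\theta(v),\eta(u)\rangle=-\langle\eta(v),\eta(u)\rangle,\qquad u,v\in L .
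$$
So $L$ is admissible.

Next we show that $\theta(v)\in\Omega$. By 2), the term $\xi_2$ in $\delta(v)=\xi_1+\xi_2$ involves only the arc $(c,b)$. Let $\theta'=\Eh[\,\xi_2\mid W_c\vee W_b\,]$. In the identity
$$
\theta(v)+\theta'=\delta(v)-(\xi_1-\theta(v))-(\xi_2-\theta'),
$$
the left side belongs to $W_a\vee W_b\vee W_c$, and each of the three terms on the right is orthogonal to that space. Hence $\theta(v)=-\theta'\in\Omega$.

By \eqref{thetaG} and 3), the map $v\mapsto\theta(v)$ is injective. If $v\in L\cap\ker\hat J$, then \eqref{thetaG} also gives $\theta(v)\perp\delta(V)$. The pairing between $W_c$ and $\delta(V)$ has rank $\codim L$, and $W_c\subset\Omega$. So the subspace of $\Omega$ orthogonal to $\delta(V)$ has dimension at most $\dim\Omega-\codim L$. This is the second bound.

Finally, $\dim\Omega=w_{ac}+w_{bc}-w_{abc}$. Add the two bounds and use Lemma \ref{lem:easy}.
\end{IEEEproof}

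It remains to find three sites at which $\hat G$ reproduces $G$ and the band. Hypothesis 1) depends on the unknown realization, so the sites are chosen by counting.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}, part 2).}
Call $t$ {\em exceptional} if $D_t<D_t^o$. Then
\begin{equation}\label{exceptional}
2d_t<\kappa(G)+2\rho_t ,
\end{equation}
and in particular $d_t\le q+\rho$.

Fix exceptional sites $a,b$. For $f=(f_t)$ vanishing at $a$ and $b$, let
$$
\Lambda f:=\Big(\sum_tU_tf_t,\ \ \Eh[\,\eb(f)\mid X_a\vee X_b\,]\Big).
$$
The second component is orthogonal to $\yb(a)$ and $\yb(b)$. So $\rank\Lambda\le q+d_a+d_b\le3q+2\rho$. Let $\Lambda_t$ be the image under $\Lambda$ of the vectors supported at $t$.

Delete the sites within distance $\ell$ of $a$ or $b$. At most three intervals of $[1,N]$ remain. A site $t$ in one of them is a {\em jump} if $\Lambda_t$ is not contained in the sum of the earlier $\Lambda_s$ of that interval, or not contained in the sum of the later ones. Each interval has at most $2(3q+2\rho)$ jumps.

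Say that $c$ is {\em suitable for $a,b$} if $[c-\ell,c+\ell]$ lies in one of these intervals and contains no jump. The first requirement excludes at most $2(4\ell+1)+2\ell\le5(2\ell+1)$ sites. So the number of unsuitable sites is at most
\begin{equation}\label{count}
(2\ell+1)(18q+12\rho+5)\le54\,\ell\,(q+\rho+1).
\end{equation}

Let $c$ be suitable and let $I$ be its interval. Mark $a,b,c$, named so that the cyclic order is $a,c,b$. Consider the space of pairs $(f,f')$ with $f$ supported in $I$ to the left of $c$, $f'$ supported in $I$ to the right of $c$, and $\Lambda f=\Lambda f'$.

These pairs satisfy hypothesis 1) of Lemma \ref{lem:three}. They also satisfy 2). Indeed, a site of $(b,a)$ is at distance greater than $\ell$ from $I$ and lies on one side of $I$ in $[1,N]$. By \eqref{green}, the entry of $\Kb(f-f')$ at that site is a linear function of $\sum_tU_t(f_t-f_t')=0$.

To a pair attach the data $(v_0,v_-,v_+)$. Here $v_0=\sum_tU_tf_t$, $v_-$ lists the values of $f$ at $c-1,\dots,c-\ell$, and $v_+$ lists those of $f'$ at $c+1,\dots,c+\ell$. Every choice of these data occurs. To see this, use condition 2) of Definition \ref{def:green} to pick an element $\lambda$ of $\sum_{|t-c|\le\ell}\Lambda_t$ with first component $v_0$. Since there are no jumps, this sum is contained in the sum of the $\Lambda_t$ over $t\in I$, $t<c-\ell$, and also in the sum over $t\in I$, $t>c+\ell$. So any $v_-$ and $v_+$ can be completed to $f$ and $f'$ with $\Lambda f=\Lambda f'=\lambda$.

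By \eqref{green}, the form of Lemma \ref{lem:three} is
$$
\hat G(u,v)=u_0\tp Gv_0+u_+\tp B_cv_- .
$$
We may therefore choose a subspace $V$ of pairs on which
$$
\hat G=G\oplus\bmat0&0\\I_{\rho_c}&0\emat .
$$
Hypothesis 3) holds on $V$. The second summand has nonsingular skew part and $n_+(M(\tau))=\rho_c$ for all $\tau$. Thus $\kappa(\hat G)=\kappa(G)+2\rho_c$, and Lemma \ref{lem:three} gives
\begin{equation}\label{triangle}
\kappa(G)+2\rho_c\le w_{ac}+w_{bc}-w_{ab}.
\end{equation}

Suppose now that there are more than $162\,\ell\,(q+\rho+1)$ exceptional sites. Draw three of them independently and uniformly. By \eqref{count}, each is unsuitable for the other two with probability less than $1/3$. So there are exceptional sites $a,b,c$, necessarily distinct, each suitable for the other two. Adding the three inequalities \eqref{triangle}, we get
$$
3\kappa(G)+2(\rho_a+\rho_b+\rho_c)\le w_{ab}+w_{ac}+w_{bc}\le2(d_a+d_b+d_c).
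$$
This contradicts \eqref{exceptional}. \hfill$\Box$

\section{Realization on short intervals}\label{sec:hard}

Consider inverse covariances defined by
\begin{equation}\label{hardK}
y\tp\Kb y=\sum_t|y_t|^2+\Big|\sum_tU_ty_t\Big|^2,
\end{equation}
where each $U_t$ is an $m\times m$ diagonal matrix with entries $0$ or $1$. The $m$ scalar components of $\yb$ are then independent processes. Suppose that $N>24$ and that $U_t=I$ at least once in every eight consecutive sites. Then $\yb$ is of Green type, with $G=I_m$, $\rho=0$ and $\ell=8$. Theorem \ref{thm:main} gives $D(\yb)\le2m$, with equality when $N>1296(m+1)$. On shorter intervals, still of length proportional to $m$, equality is hard to decide.

\begin{theorem}\label{thm:hard}
{\em For the processes just described, with $m$ part of the input and $N\le8m$, it is NP-hard to decide whether $D(\yb)\le2m-1$. In particular, Problem \ref{prob} is NP-hard.}
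\end{theorem}

We reduce from three-dimensional matching, which is NP-complete \cite{Karp}. We are given disjoint sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of size $k$ and $n$ triples in $\mathcal A_1\times\mathcal A_2\times\mathcal A_3$. The question is whether $k$ of the triples cover all elements. We may assume that $k\ge2$ and that each $\alpha\in\mathcal A_1$ lies in $n_\alpha\ge1$ triples.

Put $p=n+k+3$ and $m=n+k+p$. Divide the coordinates of $\Rbb^m$ as follows:
\begin{itemize}
\item one axis $E_\beta$ for each $\beta\in\mathcal A_2\cup\mathcal A_3$;
\item a coordinate subspace $\Delta_\alpha$ of dimension $n_\alpha-1$ for each $\alpha\in\mathcal A_1$;
\item $p$ padding coordinates.
\end{itemize}
The spaces $\Delta_\alpha$ play the part of the dummy jobs in the reduction of \cite{LST}.

Sites alternate between {\em gates}, where $U_t=0$, and {\em cells}. The gates are divided into consecutive {\em groups}. There are $p$ padding groups of one gate each, and one group of four gates for each triple. The cell following the last gate of a group is {\em full}, that is, $U_t=I$. For the triple $(\alpha,\beta,\gamma)$, the matrices $U_t$ at the three inner cells of its group have kernels
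\begin{equation}\label{kernels}
\Delta_\alpha+E_\beta,\qquad\Delta_\alpha,\qquad\Delta_\alpha+E_\gamma,
\end{equation}
in this order. Thus $N=8n+2p$, and $24<N\le8m$.

We must show that an arbitrary small realization, which may mix the $m$ components in any way, encodes a matching. For the next two lemmas assume that $\xb$ is a realization with $D_t\le2m-1$, and mark all gates. Let $\Cc$ be the space of vectors $f$ supported on cells such that $\sum_tU_tf_t=0$. For a gate $c$, put
$$
\Kc_c:=\{f\in\Cc:\eb(f)\perp W_c\},
$$
and let $\Wc_c$ be its annihilator in the dual of $\Cc$. Then $\dim\Wc_c\le m-1$. For gates $a,b$, let $\pi_{ab}(f)$ be the sum of $U_tf_t$ over the arc running forward from $a$ to $b$, with $\pi_{aa}=0$. On $\Cc$ we have $\pi_{ab}+\pi_{bc}=\pi_{ac}$.

\begin{lemma}\label{lem:splice}
{\em Let $a\ne b$ and $f\in\Kc_a\cap\Kc_b$. The part of $f$ on either arc between $a$ and $b$ lies in $\Cc$, and in $\Kc_c$ for every gate $c$ of the other closed arc. In particular, the components of $\pi_{ab}$ belong to $\Wc_a+\Wc_b$.}
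\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:split} to $f=f_1+f_2$. Since $\eb(f_1)-\eta\perp\theta$, we obtain
$$
\|\eta\|^2=\langle\theta,\eb(f_1)\rangle=f_1\tp\Kb f_2=-|\pi_{ab}(f)|^2 .
$$
So $\pi_{ab}(f)=0$ and $\eta=0$. Hence $f_1\in\Cc$, and $\eb(f_1)$ is orthogonal to the closed second arc. The same argument applies to $f_2$.
\end{IEEEproof}

\begin{lemma}\label{lem:potential}
{\em There are linear maps $\varphi_c:\Cc\to\Rbb^m$, one for each gate, such that $\varphi_b-\varphi_a=\pi_{ab}$ and the components of $\varphi_c$ belong to $\Wc_c$.}
\end{lemma}
\begin{IEEEproof}
We first find three gates whose spaces $\Wc_c$ are independent. Fix distinct padding gates $a,b$ and let $\Wc=\Wc_a+\Wc_b$. For any other padding gate $c$, put $i_c=\dim(\Wc_c\cap\Wc)$. By Lemma \ref{lem:splice}, $v\tp\pi_{ac}\in\Wc+\Wc_c$ for all $v\in\Rbb^m$. Hence $v\tp\pi_{ac}\in\Wc$ for $v$ in a subspace of dimension at least $1+i_c$. Also, $v\tp\pi_{ab}\in\Wc$ for all $v$.

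There is a full cell between any two padding gates. So the components of the maps $\pi_{ac}$, as $c$ ranges over all padding gates other than $a$, are linearly independent on $\Cc$. It follows that
$$
m+\sum_{c\ne a,b}(1+i_c)\le\dim\Wc\le2m-2 .
$$
Thus $\sum i_c\le m-p<p-2$, and some $i_c$ is zero. In particular $\Wc_a\cap\Wc_c=0$. Repeating the argument with $a,c$ in place of $a,b$ yields gates $t_1,t_2,t_3$ whose spaces are independent.

Decompose the components of $\pi_{t_1t_2}$, $\pi_{t_2t_3}$ and $\pi_{t_3t_1}$ in $\Wc_{t_1}\oplus\Wc_{t_2}\oplus\Wc_{t_3}$. These three maps add up to zero. So there are $\varphi_{t_i}$, with components in $\Wc_{t_i}$, such that $\pi_{t_it_j}=\varphi_{t_j}-\varphi_{t_i}$. For any other gate define $\varphi_c=\varphi_{t_i}+\pi_{t_ic}$. This does not depend on $i$, and it vanishes on $\Kc_{t_i}\cap\Kc_c$ for each $i$.

It remains to show that $\varphi_c(f)=0$ for $f\in\Kc_c$. Say that $c$ lies on the arc between $t_1$ and $t_2$ not containing $t_3$. By independence there is $g\in\Kc_{t_1}\cap\Kc_{t_2}$ with $f-g\in\Kc_{t_3}$. Replace $g$ by its part on the arc containing $t_3$. By Lemma \ref{lem:splice} both properties persist, and now $g\in\Kc_c$ as well. Then $g\in\Kc_{t_1}\cap\Kc_c$ and $f-g\in\Kc_{t_3}\cap\Kc_c$, so $\varphi_c(f)=0$.
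\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:hard}.}
The construction takes polynomial time. We show that a matching exists if and only if $D(\yb)\le2m-1$.

(only if) Given a matching, assign to each coordinate a run of consecutive gates. Give each padding coordinate its own padding gate. For each triple $(\alpha,\beta,\gamma)$ of the matching, give its first two gates to $E_\beta$ and its last two to $E_\gamma$. Give the $n_\alpha-1$ other groups whose triples contain $\alpha$ to the coordinates of $\Delta_\alpha$, one each. These runs partition the gates. By \eqref{kernels}, the $j$-th component of $U_ty_t$ vanishes throughout the run of coordinate $j$, inner cells included.

Represent the term $(\sum_t(U_ty_t)_j)^2$ of \eqref{hardK} by accumulating the sum along the complementary arc. The hidden variable at a site is the sum over the preceding sites of that arc, and the square is charged at its last site. No hidden variable is needed on the run or at the cell following it. So at every site some coordinate needs none, and Lemma \ref{lem:gibbs} gives $D(\yb)\le2m-1$.

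(if) By Lemma \ref{lem:potential} and $\dim\Wc_c<m$, for each gate there is $v_c\ne0$ with $v_c\tp\varphi_c=0$. Number the gates consecutively, starting at the beginning of a group, and write $U_{(i)}$ for the matrix of the cell following gate $i$.

Suppose that $\sum_c\lambda_cv_c=0$, and let $s_i=\sum_{c\le i}\lambda_cv_c$. Summation by parts in $\sum_c\lambda_cv_c\tp\varphi_c=0$ gives $\sum_is_i\tp U_{(i)}f_{(i)}=0$ for all $f\in\Cc$. The last $s_i$ is zero. The last cell is full, so the values of $f$ at all other cells are unconstrained. Hence
\begin{equation}\label{partial}
s_i\in\ker U_{(i)}\quad\text{for all }i .
\end{equation}
In particular, $s_i=0$ at the end of every group. So the spans of the vectors $v_c$ of the different groups are linearly independent subspaces. The $p$ padding groups account for $p$ dimensions. The spans of the $n$ groups of triples therefore have total dimension at most $n+k$.

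Suppose that the span for $(\alpha,\beta,\gamma)$ is a line. Applying \eqref{partial} to the relation between its first and fourth vectors shows that this line lies in $\Delta_\alpha$. This can happen for at most $n_\alpha-1$ of the triples containing $\alpha$. The total dimension is thus at least $n+k$, and equality holds. So for each $\alpha$ exactly one triple, which we call {\em selected}, has a two-dimensional span. The lines of the other triples span $\Delta:=\sum_\alpha\Delta_\alpha$.

Let $v_1,\dots,v_4$ be the vectors of a selected triple $(\alpha,\beta,\gamma)$. Their span meets $\Delta$ trivially. By \eqref{kernels} and \eqref{partial}, every relation among them has $\lambda_1v_1+\lambda_2v_2=0$. The relations form a two-dimensional space, so $v_1$ is parallel to $v_2$ and $v_3$ to $v_4$. Using \eqref{partial} again, $v_1\in\Delta+E_\beta$ and $v_3\in\Delta+E_\gamma$.

The spans of the selected triples are independent modulo $\Delta$. So no two of these $k$ triples share an element, and they form a matching. \hfill$\Box$

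\section{Reconciliation with Markovian and full rank models}\label{sec:reconciliation}

The least dimension of a Markov state at time $t$ is the rank of the covariance between the past and the future of $\yb$, the present being included in both. One realization attains these ranks at all times; see \cite{LP-85} for the geometric theory and \cite{DV} for the time-varying matrix theory. Part 2) of Theorem \ref{thm:main} is the reciprocal counterpart of this simultaneous minimality. Theorem \ref{thm:hard} shows that, unless P equals NP, no efficiently computable formula can cover all covariances.

Matrix representations on a cycle are studied in \cite{CEG}, without a positivity requirement. For stochastic realizations positivity is essential. It enters Lemma \ref{lem:three} through the identity $\hat G(v,u)=-\langle\eta(v),\eta(u)\rangle$, and it is the reason why $G$ and $-G$ behave differently.

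A full rank stationary reciprocal process of order $n$ has a banded inverse covariance with blocks $M_k$ \cite{CFPP}. For $N>3n$ it is of Green type, with $q=0$, $\ell=n$ and
$$
\rho=\rank\,[M_{i+j}]_{i,j=1}^{n-1}\le(n-1)m,
$$
where $M_k=0$ for $k>n$. The state of dimension $2nm$ given in \cite{CFPP} can therefore be replaced by one of dimension $m+\rho\le nm$. This is minimal when $N>162\,n(\rho+1)$.

Singular states cannot be dispensed with. If $\xb$ has full rank, as in the nearest neighbor models of \cite{LFK}, then $W_a,W_b,W_c$ are independent and $\Omega=W_c$. The second bound in \eqref{twobounds}, with Lemma \ref{lem:easy} and the same choice of sites, then gives
$$
D_t\ge m+\rho_t+\max\{\nu+\sigma,\ q-r\}
$$
at all but $162\,\ell\,(q+\rho+1)$ sites. For $G=-I_q$ and $\rho=0$ this requires $q$ hidden variables, whereas $\lceil q/2\rceil$ suffice. The saving comes from the compression step of Section \ref{sec:construction}, in which any two states reveal a vector that one state alone does not. The same mechanism underlies Jamison's sinusoidal process \cite{Jamison-70}. That Markov fields with constraints need not come from a local energy goes back to Moussouris \cite{Moussouris}.

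The combinatorial problem behind Theorem \ref{thm:hard} is that of choosing where to cut each of several circuits on a ring. It is akin to the embedding of hypergraphs in a cycle, which is NP-hard \cite{GC}, and the maps $\varphi_c$ are the states of a linear tail-biting trellis in the sense of \cite{KV}. The additional step here is Lemma \ref{lem:potential}, which recovers such a trellis from an arbitrary reciprocal realization of dimension $2m-1$.

\section{Conclusions}

For full rank processes of Green type we have constructed a reciprocal realization of dimension $m+\rho_t+\lceil\kappa(G)/2\rceil$. No realization, singular or time-varying, can improve on it at more than $162\,\ell\,(q+\rho+1)$ sites. This solves the minimal realization problem for these processes when $\rho_t$ is constant and the interval is longer than that bound. For a fixed window and intervals shorter by only a constant factor, the problem is NP-hard. Our reduction uses vector processes of growing dimension, and we do not know the complexity of the problem for scalar processes.

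\end{document}
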